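\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf The Optimal Tracking Error of Decentralized Second-Order Methods for Dynamic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies networks whose nodes follow the minimizer of an average of time-varying local functions, with a fixed number of exchanges between neighbors in each time slot. The average is $m$-strongly convex with condition number $\kappa$, its Hessian is $L$-Lipschitz, and its minimizer moves by at most $\sigma$ per slot. The error bound known for the dynamic Exact Second-Order Method (ESOM) grows with $\kappa$ and with the drift of the optimal local gradients. We develop a restarted accelerated Newton method whose steady state error at node $i$ is at most
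\[
(\tau_i-1)\sigma+C\tau\sigma\min\{\Lambda,\ \Lambda^{2/5},\ \sqrt\kappa-1\},\qquad \Lambda=L\tau\sigma/m .
\]
Here $\tau_i$ is the number of slots that node $i$ needs to hear from all nodes, $\tau=\max_i\tau_i$, and $C$ is an absolute constant. The bound holds from any initial point, does not involve the drift of the gradients, and stays finite as $\kappa\to\infty$. We also prove that in high dimension it is optimal at every node of every network, up to the value of $C$, among randomized methods with messages of any length.
\end{abstract}

\section{Introduction}

Let each node $i$ of a connected network with $n\ge2$ nodes observe a function $f_{i,t}:\R^p\to\R$ in time slot $t=1,2,\dots$. Talking only to its neighbors, each node must keep an estimate $x_{i,t}$ close to
\begin{equation}\label{prob}
x_t^*:=\argmin_{x\in\R^p}F_t(x),\qquad F_t:=\frac1n\sum_{i=1}^n f_{i,t}.
\end{equation}
Problems of this form arise in distributed estimation, control and robotics; see \cite{desom,yuan} and the references there. Throughout, $F_t$ is $m$-strongly convex, its gradient is $M$-Lipschitz, its Hessian is $L$-Lipschitz, $\kappa:=M/m$, and $\|x_t^*-x_{t-1}^*\|\le\sigma$.

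The static version of \eqref{prob} is well understood. Optimal first-order decentralized methods are known \cite{scaman,ksr}. Curvature is used by Newton--Raphson consensus \cite{nrc}, by ESOM \cite{esom}, and by decentralized cubic Newton methods \cite{dan,aga}. On a single machine, the acceleration scheme of Monteiro and Svaiter \cite{ms}, in the forms given in \cite{carmon,kg}, meets the second-order lower bounds of \cite{ass}.

Dynamic methods are judged by their steady state error. Mokhtari, Shi, Ling and Ribeiro \cite[Theorem 2 and Corollary 1]{desom} analyze dynamic ESOM when the conditions above hold for every $f_{i,t}$. Their result reads
\begin{equation}\label{old}
\limsup_{t\to\infty}\Big(\frac1n\sum_{i=1}^n\|x_{i,t}-x_t^*\|^2\Big)^{1/2}\le\frac{\sigma+\sqrt{\alpha\epsilon/\gamma}\,\sigma_g}{\sqrt{1+\delta}-1}.
\end{equation}
Here $\alpha,\epsilon$ are parameters of the method, $\gamma$ is the spectral gap of the network, and $\sigma_g$ bounds the root mean square drift of the gradients $\nabla f_{i,t}(x_t^*)$. The constant $\delta$ is small for ill-conditioned problems. Dynamic ADMM \cite{admm} has a bound of the same type. For gradient tracking, \cite{yuan} obtains an error of order $\kappa^2\sigma/\gamma^2$ plus a multiple of $\sigma_g$. For diffusion it obtains a bound that includes the size of the optimal gradients. On a single machine, the optimal error of first-order methods is of order $\sqrt\kappa\,\sigma$ \cite{madden}. Prediction-correction methods \cite{dpc} reach higher accuracy, but they assume that the functions are smooth in time, which is not assumed here.

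Our goal is to determine how much of \eqref{old} is unavoidable. We give a method that satisfies
\begin{equation}\label{new}
\limsup_{t\to\infty}\|x_{i,t}-x_t^*\|\le(\tau_i-1)\sigma+C\tau\sigma\min\{\Lambda,\Lambda^{2/5},\sqrt\kappa-1\},\qquad\Lambda:=\frac{L\tau\sigma}{m},
\end{equation}
at every node, where $\tau_i$ and $\tau$ are the delays defined in \eqref{delays}. We also prove a lower bound of the same form. The first term is the price of delay, and its coefficient is exact. The excess over it grows first as $\sigma^2$, then as $\sigma^{7/5}$, and only for large drift as $\sqrt\kappa\,\sigma$. To our knowledge, no matching bounds were available for second-order tracking. The method asks more of the nodes than dynamic ESOM does, because they keep one past function and exchange Hessians. A version whose messages are $p$-vectors, as in ESOM, still removes $\sigma_g$ and has a bound that stays finite as $\kappa\to\infty$.

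Several tools are borrowed. Working on a frozen function for many slots is the long-step idea of \cite{madden}. The inner iteration is that of \cite{carmon}, with a floor on the regularization and a stopping rule. The lower bound splits a chain function between distant nodes as in \cite{as,scaman}, and lets the chain advance in time as in \cite{madden}. It hides the chain with flat links and random directions \cite{ws} and with a cutoff of large queries \cite{cdhs}. The exponent $2/7$ behind the static problem is from \cite{ms,ass}. The contribution of this paper is the law \eqref{new} and the moving instances that match it in all three regimes.

We first specify what a decentralized method may do (Section \ref{sec:prob}). We then describe the proposed method (Section \ref{sec:alg}) and its implementation (Section \ref{sec:impl}), bound its error (Section \ref{sec:conv}), and show that the bound cannot be improved (Section \ref{sec:low}). Limitations are collected at the end (Section \ref{sec:concl}), and the longer proofs are in the Appendix.

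\medskip\noindent{\bf Notation.} The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. We write $y_+=\max\{y,0\}$, and $\dist$ is distance in the graph. The letters $c,C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line.

\section{Problem formulation}\label{sec:prob}

The network is a fixed undirected graph known to the nodes. In slot $t$ a method goes through three stages.
\begin{enumerate}
\item Each node $i$ makes at most $Q$ queries, one after another. A query is a pair $(s,x)$ with $s\le t$, and it returns the value and the derivatives of $f_{i,s}$ at $x$.
\item The nodes perform $K+1$ synchronous rounds of communication with their neighbors.
\item Each node $i$ outputs $x_{i,t}$.
\end{enumerate}
Queries, messages and outputs may be any measurable functions of what the node has seen and of a shared random seed. Dynamic ESOM-$K$ is such a method with $Q=1$. The method proposed below is deterministic, has $Q=2$, and uses only gradients and Hessians.

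Let $D_i:=\max_j\dist(i,j)$, and let $D:=\max_iD_i$ be the diameter. Define the delays
\begin{equation}\label{delays}
\tau_i:=\Big\lceil\frac{D_i}{K+1}\Big\rceil,\qquad\tau:=\Big\lceil\frac{D}{K+1}\Big\rceil .
\end{equation}
All answers obtained in slot $s$ can reach node $i$ by the end of slot $s+\tau_i-1$. Since $D\le2D_i$, we have $\tau/2\le\tau_i\le\tau$. For a delay $\theta\ge1$ we use the dimensionless quantities
\begin{equation}\label{PhiPsi}
\Lambda_\theta:=\frac{L\theta\sigma}{m},\qquad
\Phi_\theta:=\min\{\sqrt\kappa,\,1+\Lambda_\theta^{2/5}\},\qquad
\Psi_\theta:=\min\{\Lambda_\theta,\,\Lambda_\theta^{2/5},\,\sqrt\kappa-1\}.
\end{equation}

\section{Dynamic restarted accelerated Newton method}\label{sec:alg}

The dynamic restarted accelerated Newton method (DRAN) has two parts. A slow process maintains a point shared by all nodes, which we call the anchor. A fast process takes one Newton step from the anchor with the most recent data available.

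The slow process runs in epochs. An epoch that starts in slot $s$ with anchor $w$ works only on $F:=F_s$. It sets $z_0=v_0=w$, $A_0=0$ and $\mu_1=m$. In iteration $k\ge1$, let $a_k>0$ solve $\mu_ka_k^2=A_{k-1}+a_k$, and put
\begin{equation}\label{yk}
A_k^+:=A_{k-1}+a_k,\qquad y_k:=\frac{A_{k-1}z_{k-1}+a_kv_{k-1}}{A_k^+}.
\end{equation}
Write $d(\lambda):=-(\nabla^2F(y_k)+\lambda I)^{-1}\nabla F(y_k)$. Let $\lambda_k$ be the first of the numbers $\mu_k,2\mu_k,4\mu_k,\dots$ that satisfies
\begin{equation}\label{test}
\lambda\ge\min\{L\|d(\lambda)\|,\,2M\}.
\end{equation}
Set $d_k:=d(\lambda_k)$, $\tilde y_k:=y_k+d_k$ and $\rho_k:=\mu_k/\lambda_k$. The updates are
\begin{equation}\label{upd}
\begin{aligned}
A_k&=A_{k-1}+\rho_ka_k, & z_k&=\frac{(1-\rho_k)A_{k-1}z_{k-1}+\rho_kA_k^+\tilde y_k}{A_k},\\
v_k&=v_{k-1}-\rho_ka_k\nabla F(\tilde y_k),\quad & \mu_{k+1}&=\begin{cases}2\mu_k&\text{if }\lambda_k>\mu_k,\\ \max\{m,\mu_k/2\}&\text{if }\lambda_k=\mu_k.\end{cases}
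\end{aligned}
\end{equation}
The epoch ends as soon as $A_k\ge16/m$. Then $z_k$ becomes the anchor, and the next epoch starts on the function of the next slot. The damping by $\rho_k$ and the doubling and halving of $\mu_k$ are taken from \cite{carmon}. The stopping rule lets the length of an epoch adapt to the current error, so the method does not need to know $\sigma$.

Let $w_s$ denote the anchor in force during slot $s$. The fast process computes the safeguarded Newton point
\begin{equation}\label{newton}
\hat w_s:=\begin{cases}w_s+d&\text{if }\kappa\le2\text{ or }L\|d\|\le m,\\ w_s&\text{otherwise,}\end{cases}
\qquad d:=-\nabla^2F_s(w_s)^{-1}\nabla F_s(w_s).
\end{equation}
Node $i$ outputs $x_{i,t}:=\hat w_{t-\tau_i+1}$ for $t\ge\tau_i$, and the initial anchor before that.

\subsection{Decentralized implementation of DRAN}\label{sec:impl}

An iteration of the slow process needs two network averages. The first is of the local gradients and Hessians at $y_k$, and the second is of the local gradients at $\tilde y_k$. Everything else, including the test \eqref{test}, is a local computation with the same result at all nodes. Thus, if an exact average takes $\theta$ slots, an iteration takes $2\theta$ slots. We consider two ways of averaging.

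With \emph{flooding}, nodes forward each labeled gradient and Hessian the first time they see it. This gives $\theta=\tau$. It also delivers the data for $\hat w_s$ to node $i$ by the end of slot $s+\tau_i-1$, as the output rule requires. Unless stated otherwise, DRAN uses flooding. Algorithm \ref{alg} summarizes it.

With \emph{vector messages}, nodes use a breadth-first spanning tree and cut a gradient and a symmetric Hessian into at most $p+1$ vectors of length $p$. A node at depth $b$ sends its $j$th partial sum to its parent in round $D-b+j$, and the root relays each total downward as soon as it has it. All nodes have all totals after $2D+p$ rounds. Hence
\begin{equation}\label{vec}
\theta=\Big\lceil\frac{2D+p}{K+1}\Big\rceil ,
\end{equation}
with one $p$-vector per link, direction and round. In this version we run only the slow process and output the anchor, so one query per slot suffices.

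\begin{algorithm}[t]
\caption{DRAN at node $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Constants $m,M,L$ and an initial anchor $w$ common to all nodes.
\LOOP
\STATE Store the current local function as $f$. Set $z_0=v_0=w$, $A_0=0$, $\mu_1=m$, $k=0$.
\REPEAT
\STATE Increase $k$ by one and compute $a_k,y_k$ from \eqref{yk}.
\STATE Average $\nabla f(y_k)$ and $\nabla^2f(y_k)$ over the network. Find $\lambda_k,\tilde y_k$ from \eqref{test}.
\STATE Average $\nabla f(\tilde y_k)$ over the network and apply \eqref{upd}.
\UNTIL{$A_k\ge16/m$}
\STATE Set $w=z_k$.
\ENDLOOP
\STATE In parallel, in each slot $t$: flood $\nabla f_{i,t}(w_t)$ and $\nabla^2f_{i,t}(w_t)$, and output $\hat w_{t-\tau_i+1}$ from \eqref{newton}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The bounds below can be restated in terms of the spectral gap $\gamma$ of the symmetric stochastic weight matrix $W$ used in \cite{desom}. A Chebyshev polynomial in $W$ of degree $O(\gamma^{-1/2}\log n)$ is within $1/(2n)$ of the averaging matrix, so it has no zero entry. This gives the well-known estimate $D=O(\gamma^{-1/2}\log n)$.
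\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We take the local functions to be twice differentiable and impose the following conditions.

\begin{assumption}\label{a1}
There are constants $0<m\le M$ such that $mI\preceq\nabla^2F_t(x)\preceq MI$ for all $t$ and $x$.
\end{assumption}

\begin{assumption}\label{a2}
There is a constant $L\ge0$ such that $\|\nabla^2F_t(x)-\nabla^2F_t(y)\|\le L\|x-y\|$ for all $t,x,y$.
\end{assumption}

\begin{assumption}\label{a3}
There is a constant $\sigma>0$ such that $\|x_t^*-x_{t-1}^*\|\le\sigma$ for all $t\ge2$.
\end{assumption}

We say that Assumptions \ref{a1} and \ref{a2} hold \emph{locally} if every $f_{i,t}$ satisfies them in place of $F_t$. This is the hypothesis of \cite{desom}, and it implies ours. The local functions need not be convex here, and nothing is assumed about how they change apart from Assumption \ref{a3}.

The first lemma describes one epoch. It adapts the analysis of \cite{carmon} to the floor $\mu_k\ge m$, the cap in \eqref{test}, and the stopping rule.

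\begin{lemma}\label{lem:epoch}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Consider an epoch that starts in slot $s$ with anchor $w$, and let $r:=\|w-x_s^*\|$. The epoch ends after at most
\begin{equation}\label{count}
C_0\min\{\sqrt\kappa,\ 1+(Lr/m)^{2/7}\}
\end{equation}
iterations, and the new anchor is within $r/4$ of $x_s^*$.
\end{lemma}
\begin{proof} See Appendix \ref{app:epoch}. \end{proof}

A larger error makes the epoch longer, and a longer epoch lets the minimizer move farther. The two effects balance when $r\approx\theta\sigma(Lr/m)^{2/7}$, that is, when $r\approx\theta\sigma\Lambda_\theta^{2/5}$. The next theorem shows that the anchor approaches this level linearly.

\begin{thm}\label{thm:anchor}
Suppose Assumptions \ref{a1}--\ref{a3} hold and an average takes $\theta$ slots. Number the epochs $\ell=0,1,\dots$, and let $r_0:=\|w_1-x_1^*\|$. Every epoch lasts at most $2C_0\theta\sqrt\kappa$ slots, and in every slot $t$ of epoch $\ell$,
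\begin{equation}\label{anchor}
\|w_t-x_t^*\|\le2^{1-\ell}r_0+C\theta\sigma\min\Big\{\sqrt\kappa,\ 1+\Big(\frac{L\theta\sigma}{m}\Big)^{2/5}\Big\}.
\end{equation}
\end{thm}
\begin{proof} See Appendix \ref{app:anchor}. \end{proof}

With $\theta$ as in \eqref{vec}, Theorem \ref{thm:anchor} uses the same number of rounds and the same message size as dynamic ESOM-$K$. Unlike \eqref{old}, it has no term in $\sigma_g$. That quantity is not controlled by $\sigma$: adding opposite linear terms at two nodes can make $\sigma_g$ as large as we like without changing $F_t$. Moreover, when $\Lambda_\theta\le1$ the steady state error is $O(\theta\sigma)$ for every condition number.

To obtain the exact leading term we use the fast process.

\begin{lemma}\label{lem:newton}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $e_s:=\|w_s-x_s^*\|$. The point in \eqref{newton} satisfies
\begin{equation}\label{newtonbd}
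\|\hat w_s-x_s^*\|\le e_s\min\{1,\ \kappa-1,\ 2Le_s/m\}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:newton}. \end{proof}

Combining this lemma with Theorem \ref{thm:anchor} gives the main upper bound.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a1}--\ref{a3} hold. From any initial anchor, the outputs of DRAN at every node $i$ satisfy
\begin{equation}\label{main}
\limsup_{t\to\infty}\|x_{i,t}-x_t^*\|\le(\tau_i-1)\sigma+C\tau\sigma\Psi_\tau .
\end{equation}
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

For least squares problems, such as the one simulated in \cite{desom}, we have $L=0$ and only the delay term remains. For $L>0$ and slow drift, the excess is $O(L\tau^2\sigma^2/m)$. In contrast, the first-order lower bound $(\sqrt\kappa-1)\sigma/2$ of \cite{madden}, proved for methods that move in the span of past gradients, already holds for quadratics on a single machine.

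\section{Lower bounds}\label{sec:low}

We now show that every term of \eqref{main} is needed. The result covers all methods of Section \ref{sec:prob}, including those that query derivatives of every order. The functions are fixed in advance and do not react to the random choices of the method.

\begin{thm}\label{thm:low}
Fix a network, $K$, $Q$, and constants $m,M,L,\sigma$. Let $\cA,\cB$ be disjoint nonempty sets of nodes, let $i\in\cA$, and set $\theta:=\lceil\dist(\cA,\cB)/(K+1)\rceil$. For every sufficiently large $p$ and every method, the following hold.
\begin{enumerate}
\item[(a)] There are functions satisfying Assumptions \ref{a1}--\ref{a3} for which, almost surely,
\begin{equation}\label{low}
\limsup_{t\to\infty}\|x_{i,t}-x_t^*\|\ge(\theta-1)\sigma+c\,\theta\sigma\Psi_\theta .
\end{equation}
\item[(b)] If $|\cA|,|\cB|\ge\beta n$, then \eqref{low} holds with $c\beta$ in place of $c$ for functions that satisfy Assumption \ref{a3} and satisfy Assumptions \ref{a1} and \ref{a2} locally. Their optimal local gradients drift by at most $8M\sigma/\beta$ per slot.
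\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:low}. \end{proof}

Call a number the \emph{optimal error} at node $i$ if it is the infimum over methods of the worst-case almost sure bound on $\limsup_t\|x_{i,t}-x_t^*\|$. The optimal error of the network is defined in the same way, with a maximum over $i$. Theorems \ref{thm:main} and \ref{thm:low} determine these quantities.

\begin{corollary}\label{cor}
Fix $Q\ge2$ and let $p$ be sufficiently large. Under Assumptions \ref{a1}--\ref{a3}, the optimal error $E_i$ at any node $i$ of any connected network satisfies
\begin{equation}\label{minimax}
c\,\tau\sigma\Psi_\tau\ \le\ E_i-(\tau_i-1)\sigma\ \le\ C\,\tau\sigma\Psi_\tau .
\end{equation}
If Assumptions \ref{a1} and \ref{a2} are imposed locally, \eqref{minimax} holds with $c/n$ in place of $c$. If, in addition, two sets of at least $\beta n$ nodes lie at distance at least $\beta D$, then the optimal error of the network is of order $(\tau-1)\sigma+\tau\sigma\Psi_\tau$, with constants that depend only on $\beta$.
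\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:main}. For $\theta\le\tau$ we have $\Psi_\theta\ge(\theta/\tau)\Psi_\tau$. Apply Theorem \ref{thm:low} with $\cA=\{i\}$ and with $\cB$ a single node at distance $D_i$, so that $\theta=\tau_i\ge\tau/2$. Part (a) gives \eqref{minimax}, and part (b) with $\beta=1/n$ gives the second claim. In particular, the optimal error of the network is at least $(\tau-1)\sigma$. For the last claim, apply part (b) to the two large sets. They have $\theta\ge\beta\tau/2$, so the optimal error is also at least $c\beta^3\tau\sigma\Psi_\tau$.
\end{proof}

The last claim applies, with $\beta$ independent of $n$, to paths, cycles and square grids.

\section{Conclusions}\label{sec:concl}

We determined the steady state error of decentralized second-order tracking. It consists of an exact delay term and an excess of order $\tau\sigma\min\{\Lambda,\Lambda^{2/5},\sqrt\kappa-1\}$. One method attains it at all nodes without knowing the drift. The drift of the optimal local gradients plays no role, and the condition number matters only when $\sqrt\kappa-1$ is the smallest of the three terms.

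The results have limits. The upper bounds assume exact arithmetic and a fixed known graph. The exact leading term uses flooding, and with vector messages we prove only \eqref{anchor} with the delay \eqref{vec}. The lower bound needs a large dimension, and it does not exclude smaller errors when $\sigma_g$ is known to be very small. Under the local assumptions, the two sides of \eqref{minimax} differ by a factor of order $n$ on general graphs.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}

Write $x^*:=x_s^*$ and $g_k:=\nabla F(\tilde y_k)$. Since $\nabla F(y_k)+\nabla^2F(y_k)d_k=-\lambda_kd_k$, Taylor's formula and \eqref{test} give
\begin{equation}\label{mscond}
\|g_k+\lambda_kd_k\|\le\min\{L\|d_k\|/2,\,M\}\,\|d_k\|\le\lambda_k\|d_k\|/2 .
\end{equation}
Call iteration $k$ \emph{up} if $\lambda_k>\mu_k$, and \emph{down} otherwise. In an up iteration the test fails at $\lambda_k/2\ge\mu_k$. Since $\|d(\lambda_k/2)\|\le2\|d_k\|$, it follows that
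\begin{equation}\label{up}
\mu_k<\min\{2L\|d_k\|,\,2M\}\qquad\text{in every up iteration.}
\end{equation}

\emph{Accuracy.} Let $V_k:=A_k(F(z_k)-F(x^*))+\frac12\|v_k-x^*\|^2$. The point $z_k$ is a convex combination of $z_{k-1}$ and $\tilde y_k$. Using convexity twice and then \eqref{yk}, we find that the first term of $V_k$ exceeds that of $V_{k-1}$ by at most
\[
\rho_k\big[A_{k-1}(F(\tilde y_k)-F(z_{k-1}))+a_k(F(\tilde y_k)-F(x^*))\big]
\le\rho_k\ip{g_k}{A_k^+d_k+a_k(v_{k-1}-x^*)} .
\]
The second term changes by $-\rho_ka_k\ip{g_k}{v_{k-1}-x^*}+\rho_k^2a_k^2\|g_k\|^2/2$. Add the two expressions and use $\rho_ka_k^2=A_k^+/\lambda_k$ and \eqref{mscond} to obtain
\[
V_k-V_{k-1}\le\rho_kA_k^+\,\frac{\|g_k+\lambda_kd_k\|^2-\lambda_k^2\|d_k\|^2}{2\lambda_k}\le-\frac38\mu_kA_k^+\|d_k\|^2 .
\]
As $V_0=r^2/2$, strong convexity gives $\|z_k-x^*\|^2\le r^2/(mA_k)$. This is at most $r^2/16$ when the epoch ends. Summing the decrements and using \eqref{up} also gives
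\begin{equation}\label{budget}
\sum_{k\text{ up}}A_k^+\mu_k^3\le6L^2r^2 .
\end{equation}

\emph{Number of iterations.} Fix any $\bar k$ with $A_{\bar k}<16/m$, and consider iterations $1,\dots,\bar k$. It suffices to bound $\bar k$ by a quantity of the form \eqref{count}. Let $S$ be the set of down iterations. For $k\in S$ we have $A_k=\mu_ka_k^2$, so
\begin{equation}\label{growth}
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}=\frac1{2\sqrt{\mu_k}},\qquad\text{and hence}\qquad\sum_{k\in S}\sqrt{m/\mu_k}<8 .
\end{equation}
Each $\mu_k$ equals $2^jm$ for an integer $j\ge0$, which we call its level. Let $j_*$ be the highest level among $\mu_1,\dots,\mu_{\bar k+1}$. Since $\mu_ka_k\ge1$, we have $A_k^+\mu_k\ge1$. By \eqref{up} and \eqref{budget}, every up iteration therefore has $\mu_k\le\min\{2M,\sqrt6Lr\}$, and
\begin{equation}\label{level}
2^{j_*}\le\max\big\{1,\ \min\{4\kappa,\,5Lr/m\}\big\}.
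\end{equation}
There are at most $|S|+j_*$ up iterations, so $\bar k\le2|S|+j_*$. By \eqref{growth} and \eqref{level}, $|S|\le16\sqrt\kappa$, and thus $\bar k\le C\sqrt\kappa$.

For the other bound, note that at most $8$ elements of $S$ have level $0$. Match each remaining $k\in S$ with the first later up iteration $k'\le\bar k$ that has $\mu_{k'}=\mu_k/2$, if there is one. Between two descents from a level there is an ascent to that level. Hence the matching is injective, and at most $j_*$ of these elements are unmatched. Let $k_1<\dots<k_P$ be the matched ones. Since $A_{k'}^+\ge A_k$, inequality \eqref{budget} gives $\sum_jA_{k_j}\mu_{k_j}^3\le48L^2r^2$.

Put $b_j:=1/(2\sqrt{\mu_{k_j}})$ and $B_j:=b_1+\dots+b_j$. By \eqref{growth}, $B_j\le\sqrt{A_{k_j}}<4/\sqrt m$. Consequently,
\[
\sum_jB_j^2b_j^{-6}\le3072L^2r^2,\qquad\sum_jb_jB_j^{-1/3}\le\int_0^{4/\sqrt m}u^{-1/3}\,du=\frac32\Big(\frac{16}{m}\Big)^{1/3}.
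\]
H\"older's inequality now yields
\[
P=\sum_j\big(B_j^2b_j^{-6}\big)^{1/7}\big(b_jB_j^{-1/3}\big)^{6/7}\le10\,(Lr/m)^{2/7}.
\]
Therefore $\bar k\le16+2P+3j_*$, which is at most $C(1+(Lr/m)^{2/7})$ by \eqref{level}. \qed

\subsection{Proof of Theorem \ref{thm:anchor}}\label{app:anchor}

Let $T_\ell$ be the number of slots in epoch $\ell$, and let $r_\ell$ be the error of its anchor in its first slot. Lemma \ref{lem:epoch} and Assumption \ref{a3} give
\begin{equation}\label{rec}
T_\ell\le2C_0\theta\min\{\sqrt\kappa,\,1+(Lr_\ell/m)^{2/7}\},\qquad r_{\ell+1}\le r_\ell/4+\sigma T_\ell .
\end{equation}
Set $\varepsilon:=1/(8C_0)$. By the weighted inequality of arithmetic and geometric means,
\[
\Big(\frac{Lr_\ell}m\Big)^{2/7}=\Big(\frac{\varepsilon r_\ell}{\theta\sigma}\Big)^{2/7}\Big(\big(\Lambda_\theta/\varepsilon\big)^{2/5}\Big)^{5/7}\le\frac{\varepsilon r_\ell}{\theta\sigma}+\big(\Lambda_\theta/\varepsilon\big)^{2/5}.
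\]
Substitution into \eqref{rec} shows that $\sigma T_\ell\le r_\ell/4+C_1\theta\sigma\Phi_\theta$ for an absolute constant $C_1$. Thus $r_{\ell+1}\le r_\ell/2+C_1\theta\sigma\Phi_\theta$, and by induction $r_\ell\le2^{-\ell}r_0+2C_1\theta\sigma\Phi_\theta$. In any slot of epoch $\ell$ the error of the anchor is at most
\[
r_\ell+\sigma T_\ell\le2^{1-\ell}r_0+4C_1\theta\sigma\Phi_\theta ,
\]
which is \eqref{anchor}. \qed

\subsection{Proof of Lemma \ref{lem:newton}}\label{app:newton}

Drop the index $s$. Let $H:=\nabla^2F(w)$, and let $\bar H$ be the average of $\nabla^2F$ over the segment from $x^*$ to $w$. Then $w+d-x^*=H^{-1}(H-\bar H)(w-x^*)$, so
\begin{equation}\label{plain}
\|w+d-x^*\|\le e\min\{\kappa-1,\ Le/(2m)\}.
\end{equation}
This proves the lemma when $\kappa\le2$. Suppose now that $\kappa>2$. If $L\|d\|\le m$, then
\[
\|w+d-x^*\|\le\frac{\|\nabla F(w+d)\|}m\le\frac{L\|d\|^2}{2m}\le\frac{\|d\|}2\le\frac{e+\|w+d-x^*\|}2 .
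\]
Hence $\|w+d-x^*\|\le e$, which together with \eqref{plain} gives \eqref{newtonbd}. If $L\|d\|>m$, then \eqref{plain} implies $m<Le+L^2e^2/(2m)$, and so $2Le/m>1$. The right side of \eqref{newtonbd} then equals $e$, which is the error of $\hat w=w$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Theorem \ref{thm:anchor} with $\theta=\tau$ gives $\limsup_se_s\le\bar e:=C\tau\sigma\Phi_\tau$. For $s=t-\tau_i+1$ we have $x_{i,t}=\hat w_s$ and $\|x_s^*-x_t^*\|\le(\tau_i-1)\sigma$. By Lemma \ref{lem:newton},
\[
\limsup_{t\to\infty}\|x_{i,t}-x_t^*\|\le(\tau_i-1)\sigma+X,\qquad X:=\bar e\min\{1,\,\kappa-1,\,2L\bar e/m\}.
\]
Since $\sqrt\kappa\min\{1,\kappa-1\}\le4(\sqrt\kappa-1)$, we always have $X\le C\tau\sigma(\sqrt\kappa-1)$. If $\Lambda_\tau\ge1$, then $X\le\bar e\le C\tau\sigma\Lambda_\tau^{2/5}$. If $\Lambda_\tau\le1$, then $\Phi_\tau\le2$ and $X\le2L\bar e^2/m\le C\tau\sigma\Lambda_\tau$. In both cases $X\le C\tau\sigma\min\{\Lambda_\tau,\Lambda_\tau^{2/5}\}$. Hence $X\le C\tau\sigma\Psi_\tau$. \qed

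\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

We prove both parts together, and set $\beta:=1$ for part (a). Put $m':=\min\{2m,(m+M)/2\}$. The minimizer will move along hidden orthonormal directions $u_1,\dots,u_N$. We first choose its coordinates and then build functions that have this minimizer.

\medskip\noindent\emph{Step 1: the path of the minimizer.} For a vector $\zeta\in\R^N$ with nonnegative entries, define
\[
q_k:=m'\sum_{j>k}\zeta_j\quad(0\le k\le N),\qquad\Delta_k:=\zeta_k-\zeta_{k+1}\quad(1\le k<N).
\]
Let $c_1\le1$ be a small absolute constant, fixed in Step 2. Call $\zeta$ \emph{admissible} if every $1\le k<N$ with $q_k>0$ satisfies
\begin{equation}\label{adm}
\Delta_k>0,\qquad q_k/\Delta_k\le c_1\beta(M-m),\qquad q_k/\Delta_k^2\le c_1\beta L .
\end{equation}
We claim that there are an odd integer $J\le\sqrt\kappa$ and admissible vectors $\zeta(0)=0,\zeta(1),\dots,\zeta(T)$, with $N=2J$ and $T=J\theta$, such that
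\begin{equation}\label{path}
\|\zeta(t)-\zeta(t-1)\|\le\sigma,\qquad Z:=\Big(\sum_{k>J}\zeta_k(T)^2\Big)^{1/2}\ge c\beta\,\theta\sigma\Psi_\theta .
\end{equation}
Set $c_2:=c_1/68$, $\nu:=c_2\beta(\kappa-1)$ and $\xi:=c_2\beta\Lambda_\theta$. There are two cases.

Suppose first that $\varepsilon:=\min\{\nu,\xi\}<1$. Take $J=1$ and
\[
\zeta(t):=\Big(\frac{\sigma t}2,\ \frac{\varepsilon\sigma t^2}{4\theta}\Big),\qquad0\le t\le\theta .
\]
Each coordinate changes by at most $\sigma/2$ per step. We have $\Delta_1\ge\sigma t/4$ and $q_1\le m\varepsilon\sigma t^2/(2\theta)$. For $t\ge1$ this gives $q_1/\Delta_1\le2m\varepsilon$ and $q_1/\Delta_1^2\le8m\varepsilon/(\theta\sigma)$, so \eqref{adm} holds. Here $Z=\varepsilon\theta\sigma/4$.

Suppose next that $\nu,\xi\ge1$. Let $J$ be the largest odd integer not exceeding $\min\{\nu^{1/2},\xi^{2/5}\}$. It is at least one third of that number. Take
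\[
\zeta_k(t):=h\,\big(2t/\theta-k+1\big)_+^3,\qquad h:=\frac{\theta\sigma}{6N^{5/2}},\qquad0\le t\le T .
\]
For real $t\in[0,T]$, each of the $N$ coordinates has derivative at most $6hN^2/\theta$. Hence each step has length at most $\sigma$. Fix $t$ and $k$, and put $y:=2t/\theta-k$, so that $y+1\le N$. If $y\le0$, then $q_k=0$. If $y>0$, the sum defining $q_k$ has at most $y+1$ nonzero terms, each at most $hy^3$. Therefore
\[
q_k\le2mh(y+1)^4,\qquad\Delta_k=h(3y^2+3y+1)\ge h(y+1)^2 .
\]
It follows that $q_k/\Delta_k\le8mJ^2$ and $q_k/\Delta_k^2\le2m/h\le68mJ^{5/2}/(\theta\sigma)$, and \eqref{adm} holds by the choice of $J$. Moreover,
\[
Z=h\Big(\sum_{j=1}^Jj^6\Big)^{1/2}\ge\frac{hJ^{7/2}}{\sqrt7}\ge\frac{J\theta\sigma}{90}.
\]

In both cases $Z\ge\theta\sigma\min\{\nu,\nu^{1/2},\xi,\xi^{2/5}\}/270$. Since $c_2\beta\le1$ and $\sqrt\kappa-1\le\min\{\kappa-1,\sqrt{\kappa-1}\}$, this proves \eqref{path}.

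\medskip\noindent\emph{Step 2: functions with a given admissible minimizer.} Fix an infinitely differentiable convex $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,1/2]$ and $\psi'=1$ on $[1,\infty)$. Given an admissible $\zeta$ and orthonormal $u_1,\dots,u_N\in\R^p$, define the \emph{links}
\[
G_k(x):=q_k\Delta_k\,\psi\big(\ip{u_k-u_{k+1}}{x}/\Delta_k\big),\qquad1\le k<N,
\]
with $G_k:=0$ when $q_k=0$. Let $G_\cA$ be the sum of the even links and $G_\cB$ the sum of the odd links. Within each sum the vectors $u_k-u_{k+1}$ are orthogonal and have norm $\sqrt2$. By \eqref{adm}, each $G\in\{G_\cA,G_\cB\}$ therefore satisfies
\[
\|\nabla G\|\le\sqrt2\sum_kq_k,\qquad0\preceq\nabla^2G\preceq Cc_1\beta(M-m)I,\qquad\|\nabla^3G\|\le Cc_1\beta L .
\]

Fix an infinitely differentiable $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $R>T\sigma$ let $\pi(x):=\chi(\|x\|^2/R^2)\,x$. This map is the identity on the ball of radius $R$, and $\|\pi(x)\|\le2R$ everywhere. For $j=1,2,3$ its $j$th derivative has norm at most $CR^{1-j}$, in any dimension. By the chain rule, and with $c_1$ small enough,
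\begin{equation}\label{comp}
-O(1/R)\,I\preceq\nabla^2(G\circ\pi)\preceq\Big(\frac{\beta(M-m)}8+O(1/R)\Big)I,\qquad\|\nabla^3(G\circ\pi)\|\le\frac{\beta L}8+O(1/R).
\end{equation}
The $O(1/R)$ terms are uniform in $p$, in the directions, and in the finitely many vectors $\zeta(t)$. Define the local functions by
\begin{equation}\label{hard}
f_j(x):=\frac{m'}2\|x\|^2+
\begin{cases}
\frac n{|\cA|}\big[G_\cA(\pi(x))-q_0\ip{u_1}x\big],&j\in\cA,\\[2pt]
\frac n{|\cB|}\,G_\cB(\pi(x)),&j\in\cB,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\end{equation}
We refer to the linear term as link $0$. Thus $\cA$ owns the even links and $\cB$ owns the odd links.

If $M=m$ or $L=0$, then \eqref{adm} forces $G_\cA=G_\cB=0$, and Assumptions \ref{a1} and \ref{a2} hold locally. Otherwise $m<m'\le M-(M-m)/2$. By \eqref{comp} we can then fix $R$, independently of $p$, so large that the average $F$ of the $f_j$ satisfies both assumptions. In part (b) we have $n/|\cA|,\,n/|\cB|\le1/\beta$, so for large $R$ they also hold locally.

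Let $\zeta$ be one of the $\zeta(t)$. The point $x^*:=\sum_k\zeta_ku_k$ has norm at most $T\sigma<R$, so $\pi$ is the identity near it. As $\psi'(1)=1$,
\[
\nabla F(x^*)=\sum_{k=1}^N\big(m'\zeta_k+q_k-q_{k-1}\big)u_k=0 .
\]
Hence $x^*$ is the minimizer of $F$.

\medskip\noindent\emph{Step 3: the sequence of functions.} Divide time into blocks of $2(T+\theta-1)$ slots, and number the slots of each block from $1$. For each block draw a new, independent, uniformly random orthonormal family $u_1,\dots,u_N$. In slots $t=1,\dots,T$ use \eqref{hard} with $\zeta=\zeta(t)$. Define the unit vector
\[
u:=\frac1Z\sum_{k>J}\zeta_k(T)u_k ,
\]
with $u:=u_{J+1}$ if $Z=0$. In slot $T+l$, for $1\le l\le\theta-1$, use the functions of slot $T$, but subtract from the function of each node of $\cB$ the linear term
\[
\frac n{|\cB|}\ip{\nabla F_T(x_T^*+l\sigma u)}{x}.
\]
This leaves all Hessians unchanged and moves the minimizer to $x_T^*+l\sigma u$. In the second half of the block, retrace these functions in reverse order, ending with $\zeta(0)=0$, for which every $f_j$ equals $m'\|x\|^2/2$. Assumptions \ref{a1}--\ref{a3} hold for all choices of the directions. In slot $t_*:=T+\theta-1$,
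\begin{equation}\label{far}
\ip{x_{t_*}^*}{u}=Z+(\theta-1)\sigma .
\end{equation}

We check the drift of the gradients claimed in part (b). Let $u_0:=0$. For $t\le T$, the gradient $\nabla f_{j,t}(x_t^*)$ equals $m'x_t^*$ plus at most $1/\beta$ times the sum of $q_k(u_k-u_{k+1})$ over the links that $j$ owns. The vector $(q_k)_k$ moves by at most $m'N\sigma\le4m\sqrt\kappa\,\sigma$ per slot. The drift is thus at most $2m\sigma+4\sqrt2\,m\sqrt\kappa\,\sigma/\beta\le8M\sigma/\beta$. In slots $T+1,\dots,t_*$ it is at most $M\sigma+M\sigma/\beta$. The second half of the block has the same increments with opposite signs.

\medskip\noindent\emph{Step 4: node $i$ does not find $u$.} Fix a block, and condition on the seed of the method and on the directions of all earlier blocks. For $0\le l<J$, let \emph{phase $l$} consist of slots $l\theta+1,\dots,(l+1)\theta$. Let phase $J$ consist of slots $T+1,\dots,t_*$; it is empty if $\theta=1$.

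We compare the true run with an \emph{auxiliary run} of the same method. In phase $l$ of the auxiliary run, queries about functions of this block are answered after deleting all links $k>l$. The one exception is that nodes of $\cB$ receive true answers in phase $J$. Queries about earlier blocks always receive true answers. We use the inequality
\begin{equation}\label{cone}
(\theta-1)(K+1)<\dist(\cA,\cB).
\end{equation}

Consider a phase $l<J$ of the auxiliary run. All answers up to the end of this phase depend only on $u_1,\dots,u_{l+1}$. The direction $u_{l+1}$ enters only through link $l$, and so only through answers given in phase $l$ to the owners of that link. Every query of the phase is made after at most $(\theta-1)(K+1)$ of its communication rounds. By \eqref{cone}, the queries made in phase $l$ by the owners of link $l+1$ depend only on $u_1,\dots,u_l$.

Now consider phase $J$. Since $J$ is odd, the answers given to $\cA$ involve only links $k\le J-1$. By \eqref{cone}, the answers given to $\cB$ in this phase cannot influence $\cA$ by the end of slot $t_*$. So the queries of $\cA$ in phase $J$ depend only on $u_1,\dots,u_J$. The same is true of the output $\tilde x$ of node $i$ in slot $t_*$ of the auxiliary run.

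It follows that whenever link $k$ is deleted from the answer to a query at a point $x$, that point is a function of $u_1,\dots,u_{k-1}$. Given these directions, $(u_k-u_{k+1})/\sqrt2$ is a uniform unit vector in their orthogonal complement. Therefore
\[
\mathbb E\,\ip{u_k-u_{k+1}}{\pi(x)}^2\le\frac{8R^2}{p-N}.
\]
Let $\eta>0$ be the smallest $\Delta_k$ over all $t\le T$ and $1\le k<N$ with $q_k>0$, and let $\eta:=1$ if there are none. There are at most $nQt_*N$ pairs of a query and a deleted link. By Markov's inequality, the probability that some pair has $\ip{u_k-u_{k+1}}{\pi(x)}\ge\eta/2$ is at most
\[
\frac{32\,nQt_*NR^2}{\eta^2(p-N)} ,
\]
which is at most $1/4$ for large $p$. Outside this event, each deleted term $G_k\circ\pi$ vanishes in a neighborhood of the query point. Then all answers in the auxiliary run are true, and by induction on time the two runs coincide through slot $t_*$.

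Given $u_1,\dots,u_J$, the vector $\tilde x$ is fixed, while $u$ has the same law as $-u$. Hence $\ip{\tilde x}{u}\le0$ with probability at least $1/2$. With probability at least $1/4$ this happens and the two runs coincide. In that case \eqref{far} and \eqref{path} give
\begin{equation}\label{hit}
\|x_{i,t_*}-x_{t_*}^*\|\ge(\theta-1)\sigma+Z\ge(\theta-1)\sigma+c\beta\,\theta\sigma\Psi_\theta .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} In every block, \eqref{hit} has probability at least $1/4$ given the seed and all earlier blocks. It therefore occurs in infinitely many blocks almost surely. By Fubini's theorem, there is a fixed choice of all the directions for which this holds for almost every seed. The corresponding functions prove the theorem. \qed

\end{document}
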